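# SIZE BOUNDS FOR MINIMAL-DEGREE DIFFERENCE-OF-SOS AND DIFFERENCE-OF-CONVEX-SOS DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every real polynomial $p$ of degree at most $2d$ in $n$ variables is known to be a difference $g-h$ of two sums of squares (DSOS), and even of two convex sums of squares (DCSOS), of degree at most $2d$. We show that the components can be kept small without raising their degree.

First, $p$ has one DSOS decomposition such that, for every real point $x$ and every $r>0$, the value $g(x)+h(x)$ is at most $r^{-2n}$ times the maximum of $|p|$ on the complex ball of radius $r$ about $x$, up to an explicit factor depending only on $n$ and $|x|+r$. At every real point, the order of vanishing of the components is at least that of $p$ minus $2n-1$. This loss is optimal for $n\le2$, and within a factor two of optimal for all $n$.

Second, for every convex body $\mathcal D$, there is a DCSOS decomposition with $\max_{\mathcal D}(g+h)\le N^c\max_{\mathcal D}|p|$, where $N=\binom{n+2d}{n}$ and $c$ is an absolute constant, which we do not optimize. In contrast, termwise decompositions on an interval and power-sum decompositions on a triangle can require a factor exponential in $d$.

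**Key words.** Polynomial optimization, DC programming, DSOS, DCSOS, $L^2$ extension, convex bodies

**AMS subject classifications.** 90C26, 14P99, 32A36, 41A17

## 1. Introduction

Let $n,d\ge1$, and let $\mathbb R[x]_{2d}$ be the space of real polynomials of degree at most $2d$ in $x\in\mathbb R^n$. Its dimension is $N=\binom{n+2d}{n}$. We write $|\cdot|$ for the Euclidean norm and $\|p\|_K=\max_K|p|$ for a compact set $K$.

Difference-of-convex (DC) programming treats the problem
$$(P)\qquad \min\{p(x):x\in\mathcal D\}$$
over a convex set $\mathcal D$ by writing $p=g-h$ with $g,h$ convex, and then linearizing $h$. The components are handled separately, so it matters how much larger than $p$ they are.

Y.S. Niu [15, Theorem 2.14] proved that every $p\in\mathbb R[x]_{2d}$ has DSOS and DCSOS decompositions with components in $\mathbb R[x]_{2d}$. He also gave semidefinite formulations and explicit algorithms. A.A. Ahmadi and G. Hall [1] obtained SOS-convex components of the same degree and studied undominated decompositions. H. Zhang and Y.S. Niu [18] used sums of powers of affine functions. The existence theorems put no bound on the size of the components. We shall see that the explicit DC constructions in [15, 18] can exceed $\|p\|_{\mathcal D}$ by a factor exponential in $d$.

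The closest quantitative results concern the constant that must be added to a polynomial to make it a sum of squares on a given set. J. Nie [14] and K. Fang and H. Fawzi [10] bound this constant on the sphere in terms of the global range of the polynomial. The recent announcement [4] gives optimal rates as the degree of the certificate tends to infinity. We know of no earlier bound at minimal degree that follows $|p|$ from point to point, or that is polynomial in $N$ on every convex body.

Our contributions are as follows.

(i) We construct a minimal-degree DSOS decomposition that is bounded by the local size of $p$ at all points and all scales at once, with a constant independent of $d$ (Theorem 2.2).

(ii) For every convex body, we construct a minimal-degree DCSOS decomposition whose size on that body exceeds that of $p$ by a factor polynomial in $N$. The bound is uniform in $n$, $d$ and the body (Theorem 2.3).

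(iii) We prove lower bounds for all minimal-degree decompositions, and exponential lower bounds for the earlier explicit DC constructions (Propositions 3.6, 4.2 and 4.3).

The main idea comes from complex geometry. A Gram matrix of $p$ is the same thing as an extension of $p$ from the diagonal of $\mathbb C^n\times\mathbb C^n$. J.P. Demailly, L. Ein and R. Lazarsfeld [8] applied the Ohsawa–Takegoshi extension theorem [16] to a diagonal to prove subadditivity of multiplier ideals. This led to the containment theorem for symbolic powers [9], of which our statement on orders of vanishing is a relative with controlled degrees. Asymptotic metric properties of multiplication maps are studied by S. Finski [11]. We prove our extension estimate by the method of B. Berndtsson and L. Lempert [3], using $|p|$ itself as the weight and an arbitrary norm in place of the Euclidean one.

Section 2 states the main theorems. Section 3 treats DSOS decompositions, and Section 4 treats DCSOS decompositions and compares them with earlier ones. Section 5 lists what remains open.

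## 2. Decompositions of controlled size

### 2.1. Definitions and main theorems

**Definition 2.1** (DSOS and DCSOS decompositions [15]). A polynomial is SOS if it is a sum of squares of real polynomials. It is CSOS if it is also convex on $\mathbb R^n$. A DSOS (resp. DCSOS) decomposition of $p\in\mathbb R[x]_{2d}$ is an identity $p=g-h$ with $g,h$ SOS (resp. CSOS).

Throughout this paper, the components are required to lie in $\mathbb R[x]_{2d}$. For $d=\lceil\deg(p)/2\rceil$, this is the least possible degree.

Let $\operatorname{ord}_af$ denote the order of vanishing of $f$ at $a$.

**Theorem 2.2.** *Every $p\in\mathbb R[x]_{2d}$ has a DSOS decomposition $p=g-h$ such that, for all $x\in\mathbb R^n$ and all $r>0$,*
$$g(x)+h(x)\le\sqrt{n+1}\;\frac{\big(1+(|x|+r)^2\big)^{n+1}}{r^{2n}}\max_{z\in\mathbb C^n,\ |z-x|\le r}|p(z)|.\tag{2.1}$$
*Moreover, $\operatorname{ord}_ag$ and $\operatorname{ord}_ah$ are at least $\operatorname{ord}_ap-(2n-1)$ for every $a\in\mathbb R^n$.*

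A convex function that is small at two points is small between them. For convex components we therefore measure size on a nested family of convex sets. A *convex body* is a compact convex set with nonempty interior. For a convex body $\mathcal D\subset\mathbb R^n$ and $t\ge1$, put
$$\mathcal D_t=\tfrac{t+1}{2}\,\mathcal D-\tfrac{t-1}{2}\,\mathcal D .$$
Thus $\mathcal D_1=\mathcal D$, and $\mathcal D_t=t\mathcal D$ when $\mathcal D=-\mathcal D$.

The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 2.3.** *Let $\mathcal D\subset\mathbb R^n$ be a convex body and let $p\in\mathbb R[x]_{2d}$.*

*(a) There is a DSOS decomposition $p=g-h$ such that*
$$\|g+h\|_{\mathcal D_t}\le C^{\min(n,d)}N^4\,t^2\,\|p\|_{\mathcal D_t}\qquad\text{for all }t\ge1 .$$

*(b) There is a DCSOS decomposition $p=g-h$ such that*
$$\|g+h\|_{\mathcal D_t}\le C^{\min(n,d)}d^{13}N^5\,t^4\,\|p\|_{\mathcal D_t}\qquad\text{for all }t\ge1 .$$

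Since $N\ge2^{\min(n,d)}$ and $N\ge d$, part (b) gives $\|g+h\|_{\mathcal D}\le N^c\|p\|_{\mathcal D}$ for an absolute constant $c$.

### 2.2. Auxiliary facts

Let $\varphi$ be a univariate polynomial of degree at most $k$ with $|\varphi|\le1$ on $[-1,1]$. Markov's inequality gives $|\varphi'|\le k^2$ on $[-1,1]$. Bernstein's growth inequality, valid for complex coefficients and $\sigma\in\mathbb C$, gives
$$|\varphi(\sigma)|\le e^{k\gamma},\qquad\text{where }\gamma\ge0,\quad\cosh\gamma=\tfrac12\big(|\sigma-1|+|\sigma+1|\big).\tag{2.2}$$
In particular, $|\varphi(3)|\le6^k$. By Cauchy's estimate, all coefficients of $\varphi$ have modulus at most $3^k$.

If instead $|\varphi|\le1$ on $[0,1]$, then (2.2) holds with $\cosh\gamma=|\sigma|+|1-\sigma|\le1+2|\sigma|$. Hence
$$|\varphi(\sigma)|\le e^{2k\sqrt{|\sigma|}}.\tag{2.3}$$

**Lemma 2.4** (Kiefer and Wolfowitz [12]). *Let $V$ be a finite-dimensional space of continuous real functions on a compact set. There is a finitely supported probability measure $\mu$ on that set such that $\max f^2\le\dim V\int f^2\,d\mu$ for all $f\in V$.*

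For a convex body $\mathcal D$, put $K=\mathcal D-\mathcal D$. Let $\mathcal A$ be the set of affine functions $\ell$ with $\|\ell\|_{\mathcal D}\le1$. The function
$$\alpha(x)=\max_{\ell\in\mathcal A}\ell(x)\ge1$$
is, outside $\mathcal D$, the generalized Minkowski functional of approximation theory; see [13].

**Lemma 2.5.** *The following hold.*

1. *$\mathcal D_t=\{\alpha\le t\}$ and $\mathcal D_t-\mathcal D_t=tK$ for all $t\ge1$.*
2. *For each $x$ there is an affine map $c:\mathbb R\to\mathbb R^n$ with $c(\alpha(x))=x$ and $c([-t,t])\subset\mathcal D_t$ for all $t\ge1$.*
3. *If $y\in\mathbb R^n$ and $\max_{\ell\in\mathcal A}\partial_y\ell=1$, then $2y\in K$.*

**Proof.** The polar of $\mathcal A$ in $\mathbb R^{n+1}$ is the convex hull of $\pm(\{1\}\times\mathcal D)$. It consists of the points $a(1,u)-b(1,v)$ with $u,v\in\mathcal D$, $a,b\ge0$ and $a+b=1$.

Hence $\alpha(x)\le t$ exactly when $x=\frac{t+1}2u-\frac{t-1}2v$ for some $u,v\in\mathcal D$. The formula for $\mathcal D_t-\mathcal D_t$ follows from the convexity of $K$. Applying the description of the polar to $(0,y)$ gives statement 3.

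For statement 2, take $u,v$ corresponding to $t=\alpha(x)$, and put $c(\sigma)=\frac{1+\sigma}2u+\frac{1-\sigma}2v$. Then $|\ell(c(\sigma))|\le\max(1,|\sigma|)$ for all $\ell\in\mathcal A$. ∎

## 3. Weighted DSOS decompositions

Both theorems are trivial for $p=0$, so assume $p\ne0$.

Fix a complex norm $\|\cdot\|$ on $\mathbb C^{n+1}$ that is invariant under conjugation, and let $B$ be its unit ball. Volumes and the symbol $dz$ refer to Lebesgue measure. The map $(\tau,z)\mapsto\tau(1,z)$ has real Jacobian $|\tau|^{2n}$, so
$$I:=\int_{\mathbb C^n}\frac{dz}{\|(1,z)\|^{2n+2}}=\frac{n+1}{\pi}\operatorname{vol}B.\tag{3.1}$$
This identity holds for every complex norm. We use the probability measure
$$d\nu(z)=I^{-1}\|(1,z)\|^{-2n-2}\,dz .$$

### 3.1. Extension from the diagonal

Let $\mathcal P$ be the space of complex polynomials $P(z,w)$ on $\mathbb C^n\times\mathbb C^n$ of degree at most $d$ in $z$ and at most $d$ in $w$. We need the following case of Berndtsson's positivity theorem.

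**Theorem 3.1** (See [2, Theorem 1.2]). *Let $F_s(Z,W)$ be a positive continuous function of $s\in\mathbb R$ and $Z,W\in\mathbb C^{n+1}\setminus\{0\}$. Suppose that*
$$F_s(aZ,bW)=|ab|^{2(d+n+1)}F_s(Z,W)\qquad(a,b\in\mathbb C\setminus\{0\}),$$
*and that $\log F_{\operatorname{Re}\tau}(Z,W)$ is plurisubharmonic in $(\tau,Z,W)$. For $P\in\mathcal P$ and a nonzero linear functional $\xi$ on $\mathcal P$, put*
$$J_s(P)=\iint\frac{|P(z,w)|^2\,dz\,dw}{F_s((1,z),(1,w))},\qquad J_s^*(\xi)=\max_{P\ne0}\frac{|\xi(P)|^2}{J_s(P)} .$$
*Then $s\mapsto\log J^*_s(\xi)$ is convex.*

For smooth $F$, apply the cited theorem to the trivial fibration with fibre $\mathbb P^n\times\mathbb P^n$ and the line bundle $\mathcal O(d+n+1,d+n+1)$. The adjoint bundle is $\mathcal O(d,d)$, whose space of sections is $\mathcal P$.

The continuous case follows by locally uniform approximation. Average $\log F$ smoothly over translations in $s$ and over the action of $GL_{n+1}(\mathbb C)^2$ near the identity. This preserves the hypotheses and produces smooth functions.

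**Proposition 3.2.** *There is $P\in\mathcal P$ with $P(z,z)=p(z)$ and*
$$\iint\frac{|P(z,w)|^2}{|p(z)|\,|p(w)|}\,d\nu(z)\,d\nu(w)\le\kappa^2 .\tag{3.2}$$
*Here $\kappa^2=n+1$ for the Euclidean norm, and $\kappa^2=4^n(n+1)(2n+1)$ for an arbitrary norm.*

**Proof.**

*Step 1: two geometric constants.* Choose a norm on $\bigwedge^2\mathbb C^{n+1}$ such that
$$\|Z\|\operatorname{dist}(W,\mathbb CZ)\le\|Z\wedge W\|\le\theta\,\|Z\|\,\|W\|,\tag{3.3}$$
where distance is measured in $\|\cdot\|$. In the Euclidean case, the usual norm gives $\theta=1$. In general, take the maximum of $|\lambda(Z)\lambda'(W)-\lambda(W)\lambda'(Z)|$ over functionals $\lambda,\lambda'$ of norm at most one. Then $\theta=2$, and the left inequality follows from the Hahn–Banach theorem.

Let $\Pi_Z$ be the orthogonal projection with kernel $\mathbb CZ$. The Rogers–Shephard inequality for a section and a complementary projection [17] states that
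$$\operatorname{vol}_{2n}(\Pi_ZB)\,\operatorname{vol}_2(B\cap\mathbb CZ)\le\beta\operatorname{vol}B,\qquad\beta=\binom{2n+2}{2}.\tag{3.4}$$
For the Euclidean ball, direct computation allows $\beta=n+1$. In both cases, $\kappa^2=\theta^{2n}\beta$.

*Step 2: measures concentrating on the diagonal.* Put
$$\rho_s(Z,W)=\max\big(\|Z\|\|W\|,\ e^{s/2}\|Z\wedge W\|\big),\qquad dm_s=\frac{e^{ns}\,dz\,dw}{\rho_s((1,z),(1,w))^{2n+2}} .$$
For fixed $Z\neq0$, the function $\rho_s(Z,\cdot)$ is a norm. By (3.3), its unit ball is contained in $\|Z\|^{-1}B'$, where
$$B'=\{W\in B:\operatorname{dist}(W,\mathbb CZ)\le e^{-s/2}\}.$$

We have $\Pi_ZB'\subset e^{-s/2}\Pi_ZB$. By symmetry and the Brunn–Minkowski inequality, each section of $B$ parallel to $\mathbb CZ$ has area at most that of the central section. Thus (3.4) gives $\operatorname{vol}B'\le e^{-ns}\beta\operatorname{vol}B$.

Apply (3.1) to the norm $\rho_s(Z,\cdot)$, and then integrate in $z$. We obtain
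$$m_s(\mathbb C^n\times\mathbb C^n)\le\beta I^2\qquad\text{for all }s.\tag{3.5}$$
For each $\eta>0$, the set where $\|Z\wedge W\|\ge\eta\|Z\|\|W\|$ has $m_s$-measure at most $e^{-s}\eta^{-2n-2}I^2$. Hence the mass outside any neighbourhood of the diagonal of $\mathbb P^n\times\mathbb P^n$ tends to zero as $s\to\infty$.

*Step 3: the weights.* Let $\hat p$ be the homogenization of $p$ of degree $2d$. For $0<\delta\le1$, put
$$u(Z)=\max\big(|\hat p(Z)|,\ \delta\|Z\|^{2d}\big),\qquad F_s(Z,W)=u(Z)\,u(W)\,\rho_s(Z,W)^{2n+2}.$$
The logarithm of a norm of a holomorphic map is plurisubharmonic, and sums and maxima preserve plurisubharmonicity. So Theorem 3.1 applies to $F$.

Choose any $P_0\in\mathcal P$ with $P_0(z,z)=p(z)$, for instance by splitting each monomial. Let $\hat P_0$ be its homogenization of bidegree $(d,d)$. The function $|\hat P_0(Z,W)|^2/(u(Z)u(W))$ is continuous on $\mathbb P^n\times\mathbb P^n$ and is at most one on the diagonal. Step 2 therefore gives
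$$\limsup_{s\to\infty}e^{ns}J_s(P_0)\le\beta I^2.\tag{3.6}$$

*Step 4: monotonicity.* Let $\xi\ne0$ be a functional on $\mathcal P$ that depends only on the restriction $P(z,z)$. It is a finite linear combination of evaluations $P\mapsto P(a,a)$.

For fixed $a$ and $s\ge0$, consider the set
$$\{(z,w):|z-a|\le1,\ |w-z|\le e^{-s/2}\}.$$
Its volume is a constant multiple of $e^{-ns}$, and $F_s$ is bounded on it uniformly in $s$. The mean value inequality on this set gives $|P(a,a)|^2\le A\,e^{ns}J_s(P)$, with $A$ independent of $s$ and $P$.

It follows that the convex function $\log J_s^*(\xi)-ns$ is bounded above as $s\to\infty$. It is therefore nonincreasing on $\mathbb R$.

Define $s_0$ by $e^{s_0}=\theta^{-2}$. For $s\ge s_0$,
$$|\xi(P_0)|^2\le J_s^*(\xi)J_s(P_0)\le\theta^{2n}J^*_{s_0}(\xi)\,e^{ns}J_s(P_0).$$
By (3.6), $|\xi(P_0)|^2\le\kappa^2I^2J_{s_0}^*(\xi)$.

The functionals $\xi$ considered here, together with zero, form the annihilator of the polynomials vanishing on the diagonal. By duality, some $P\in\mathcal P$ satisfies $P(z,z)=p(z)$ and $J_{s_0}(P)\le\kappa^2I^2$.

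By (3.3), $\rho_{s_0}(Z,W)=\|Z\|\|W\|$. We have thus proved (3.2) with $u(1,\cdot)$ in place of $|p|$. Since $u$ decreases as $\delta$ decreases, the resulting polynomials $P$ stay in a bounded subset of $\mathcal P$ as $\delta\to0$. Pass to a convergent subsequence and apply Fatou's lemma. ∎

### 3.2. Weighted spectral DSOS decomposition

Let $\mathcal H$ be the Hilbert space of complex polynomials $q$ of degree at most $d$ with
$$\|q\|_{\mathcal H}^2=\int\frac{|q|^2}{|p|}\,d\nu<\infty .$$
Both $|p|$ and $\nu$ are invariant under conjugation. Hence $\mathcal H$ has an orthonormal basis of real polynomials.

The following procedure is the spectral method of [15, Algorithm 3.3], with a basis adapted to $p$ and a particular Gram matrix.

**Algorithm 3.1** Weighted Spectral DSOS Decomposition

**Input:** Nonzero $p\in\mathbb R[x]_{2d}$; a conjugation-invariant norm on $\mathbb C^{n+1}$.

**Output:** DSOS decomposition $p=g-h$.

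- **Step 1:** Choose a real orthonormal basis $b=(b_1,\dots,b_k)^T$ of $\mathcal H$.
- **Step 2:** Find the real symmetric matrix $Q$ of least Frobenius norm with $p=b^TQb$.
- **Step 3:** Split $Q=Q_+-Q_-$ into its positive and negative spectral parts. Return $g=b^TQ_+b$ and $h=b^TQ_-b$.

**Example 3.3.** Take $n=d=1$, $p=x$ and the Euclidean norm. Since $\int|z|^{\pm1}d\nu=\pi/2$, we may use $b=\sqrt{2/\pi}\,(1,x)^T$. The matrix $Q$ has zero diagonal and off-diagonal entries $\pi/4$, so $\|Q\|_F^2=\pi^2/8<2=\kappa^2$. The output is $g=(x+1)^2/4$ and $h=(x-1)^2/4$.

**Proposition 3.4.** *Step 2 of Algorithm 3.1 is feasible, and the output satisfies $g+h\le\kappa|b|^2$ on $\mathbb R^n$. If $U$ is the unit ball of any complex norm on $\mathbb C^n$, then for all $x\in\mathbb R^n$,*
$$g(x)+h(x)\le\frac{\kappa I}{\operatorname{vol}U}\max_{z\in x+U}\Big(|p(z)|\,\|(1,z)\|^{2n+2}\Big).\tag{3.7}$$

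**Proof.** Take $P$ from Proposition 3.2. By Fubini's theorem, $P(\cdot,w)\in\mathcal H$ for almost every $w$. Membership in $\mathcal H$ is given by linear equations, so it holds for every $w$. The same is true in the other variable. Therefore
$$P(z,w)=b(z)^TQ'b(w)$$
for some complex matrix $Q'$, and (3.2) says that $\|Q'\|_F\le\kappa$.

The real symmetric part of $Q'$ is feasible in Step 2. Hence $\|Q\|_F\le\kappa$, and $g+h\le\kappa|b|^2$.

For $q\in\mathcal H$, the mean value inequality on $x+U$ gives
$$|q(x)|^2\le\frac{I}{\operatorname{vol}U}\max_{z\in x+U}\Big(|p(z)|\,\|(1,z)\|^{2n+2}\Big)\int_{x+U}\frac{|q|^2}{|p|}\,d\nu.\tag{3.8}$$
Since $|b(x)|^2=\max\{|q(x)|^2:\|q\|_{\mathcal H}=1\}$, inequality (3.7) follows. ∎

**Proof of Theorem 2.2.** Use the Euclidean norm. Then $I=\pi^n/n!$, which is the volume of the unit ball of $\mathbb C^n$. Taking $U$ to be the ball of radius $r$ in (3.7) gives (2.1).

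Let $m=\operatorname{ord}_ap$. Apply (3.8) to each $b_i$, with $U$ the ball of radius $|x-a|$. As $x\to a$, the maximum is $O(|x-a|^m)$ and the integral tends to zero. Thus
$$g(x)+h(x)=o(|x-a|^{m-2n}).$$
Both $g$ and $h$ are nonnegative polynomials, so their orders at $a$ are at least $m-2n+1$. ∎

**Remark 3.5.** The bound can be expressed through real values of $p$ alone. Let $v,w\in\mathbb R^n$ have length at most $\rho/(2d)$. Apply (2.2) to $\sigma\mapsto p(x+v+\sigma d\,w)$ at $\sigma=i/d$. This bounds $|p(x+v+iw)|$ by $e^2$ times the maximum of $|p|$ on the real ball of radius $\rho$ about $x$. The decomposition of Theorem 2.2 therefore satisfies, for all $x$ and $\rho>0$,
$$g(x)+h(x)\le e^2\sqrt{n+1}\,\big(1+(|x|+\rho)^2\big)^{n+1}\Big(\frac{2d}{\rho}\Big)^{2n}\max_{y\in\mathbb R^n,\ |y-x|\le\rho}|p(y)| .$$

### 3.3. DSOS decompositions on convex bodies

**Proof of Theorem 2.3(a).** Translate so that $0\in\mathcal D$. Then $0\in\mathcal D_t\subset tK$. We give two decompositions, with factors $C^nN^4t^2$ and $C^dNt$. The first proves the theorem when $n\le d$, and the second when $d<n$.

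*First decomposition.* Let
$$E=\{z\in\mathbb C^n:\operatorname{Re}(e^{i\vartheta}z)\in K\text{ for all }\vartheta\in\mathbb R\}.$$
This is the unit ball of a conjugation-invariant complex norm $\|\cdot\|_E$, and $K\subset E\subset K+iK$.

Run Algorithm 3.1 with $\|(\tau,z)\|=\max(|\tau|,\|z\|_E)$. By (3.1), $I=(n+1)\operatorname{vol}E$. Put
$$\varepsilon=\Big(\frac n{n+2d}\Big)^2,\qquad\text{so that}\qquad\varepsilon^{-2n}\le N^4 .$$

Let $x\in\mathcal D_t$ and $z\in x+\varepsilon tE$. Then $\|(1,z)\|\le2t$. Since $tK=\mathcal D_t-\mathcal D_t$, there are $u_1,\dots,u_4\in\mathcal D_t$ with
$$z=x+\varepsilon(u_1-u_2)+i\varepsilon(u_3-u_4).$$
The polynomial
$$(\sigma_1,\dots,\sigma_4)\longmapsto p\Big(x+\frac14\sum_{j=1}^4\sigma_j(u_j-x)\Big)$$
is bounded by $\|p\|_{\mathcal D_t}$ on $[0,1]^4$. Its value at $4\varepsilon(1,-1,i,-i)$ is $p(z)$. Applying (2.3) in each variable gives
$$|p(z)|\le e^{32d\sqrt\varepsilon}\|p\|_{\mathcal D_t}\le e^{16n}\|p\|_{\mathcal D_t}.$$

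Now (3.7) with $U=\varepsilon tE$ yields
$$g(x)+h(x)\le\kappa(n+1)(\varepsilon t)^{-2n}(2t)^{2n+2}e^{16n}\|p\|_{\mathcal D_t}\le C^nN^4t^2\|p\|_{\mathcal D_t}.$$

*Second decomposition.* A point of $tK$ has the form $u-v$ with $u,v\in\mathcal D_t$. Parametrize the segment from $v$ to $u/2\in\mathcal D_t$ by $[-1,1]$. Then $u-v$ has parameter $3$, so $\|p\|_{tK}\le6^{2d}\|p\|_{\mathcal D_t}$.

Let $p_k$ be the homogeneous part of $p$ of degree $k$. The coefficient bound after (2.2), applied on lines through the origin, gives
$$t^k\|p_k\|_K\le18^{2d}\|p\|_{\mathcal D_t}.\tag{3.9}$$

For $j\le d$, apply Lemma 2.4 to the forms of degree $j$ on $K$. Let $b^{(j)}$ be an orthonormal basis of these forms for the resulting measure $\mu_j$. Then $|b^{(j)}|^2\le Nt^{2j}$ on $tK$.

By the polarization formula, the symmetric $k$-linear form of $p_k$ is bounded on $K^k$ by $(k^k/k!)\|p_k\|_K\le e^k\|p_k\|_K$. Put $i=\lceil k/2\rceil$ and $j=\lfloor k/2\rfloor$. Inserting $i$ copies of $x$ and $j$ copies of $y$ gives a polynomial $b^{(i)}(x)^TQ_kb^{(j)}(y)$. Its norm in $L^2(\mu_i\otimes\mu_j)$ equals $\|Q_k\|_F$, so $\|Q_k\|_F\le e^k\|p_k\|_K$.

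Define
$$G_k=\tfrac12\|Q_k\|_F\big(|b^{(i)}|^2+|b^{(j)}|^2\big).$$
The polynomials $G_k\pm p_k$ are positive semidefinite quadratic forms in $(b^{(i)},b^{(j)})$, hence SOS. On $tK$, we have $G_k\le e^kNt^{k+1}\|p_k\|_K$.

Let $G=\sum_{k\le2d}G_k$, $g=(G+p)/2$ and $h=(G-p)/2$. By (3.9), $\|g+h\|_{\mathcal D_t}\le C^dNt\|p\|_{\mathcal D_t}$. ∎

### 3.4. Sharpness of the pointwise bound

**Proposition 3.6.** *For every $d\ge n$, there is $p\in\mathbb R[x]_{2d}$ such that every DSOS decomposition of $p$ has $g(a)+h(a)>0$ at some real point $a$ with $\operatorname{ord}_ap=n$. For $n=2$ and $d=6$, the same holds with $\operatorname{ord}_ap=3$.*

**Proof.** Let $p$ be a product of $2d$ affine functions in general position. The corresponding hyperplanes meet $n$ at a time in $\binom{2d}{n}$ points, and $p$ has order $n$ at each of them.

These points form a Chung–Yao lattice [6]. For each point, the product of the other $2d-n$ affine functions is nonzero there and vanishes at the remaining points. By a dimension count, these products form a basis of $\mathbb R[x]_{2d-n}$. So no nonzero polynomial of degree at most $d\le2d-n$ vanishes at all the points.

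If $g+h$ vanished at all of them, so would every polynomial whose square occurs in $g$ or $h$. This would force $p=0$.

For the second statement, [7] gives twelve real projective lines with nineteen triple points such that the product of their equations is not in $\mathcal I^2$, where $\mathcal I$ is the homogeneous ideal of the points. Take this product as $p$, in an affine chart containing all nineteen points. If $g+h$ vanished at all of them, homogenizing the decomposition would give $\hat p\in\mathcal I^2$. ∎

Thus the loss $2n-1$ in Theorem 2.2 is optimal for $n=1,2$, and cannot be lowered below $n$ in any dimension. Letting $r\to0$ shows that the exponent $2n$ in (2.1) cannot be lowered below $n$ either, even with a constant depending on $p$.

## 4. DCSOS decompositions on convex bodies

### 4.1. Convexification without raising the degree

We add one polynomial to both DSOS components. Its Hessian must dominate theirs on all of $\mathbb R^n$, while its size stays controlled on every $\mathcal D_t$. The univariate case of Theorem 2.3(a) supplies the building blocks.

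**Proposition 4.1.** *Let $\mathcal D$ be a convex body and let $m:[1,\infty)\to(0,\infty)$. There is a CSOS polynomial $H\in\mathbb R[x]_{2d}$ with the following properties.*

1. *$\|H\|_{\mathcal D_t}\le Cd^{13}N\,t^2m(t)$ for all $t\ge1$.*
2. *$H+f$ is convex on $\mathbb R^n$ whenever $f\in\mathbb R[x]_{2d}$ satisfies $\|f\|_{\mathcal D_t}\le m(t)$ for all $t\ge1$.*

**Proof.** Let $\mathcal Q$ be the compact set of real univariate polynomials $q$ of degree at most $d-1$ such that $q^2\le m(t)$ on $[-t,t]$ for all $t\ge1$. For $q\in\mathcal Q$, define $\varphi_q$ by
$$\varphi_q''=q^2,\qquad\varphi_q(0)=\varphi_q'(0)=0 .$$
This univariate polynomial is convex and nonnegative, hence CSOS. It has degree at most $2d$ and is at most $t^2m(t)/2$ on $[-t,t]$.

Consider the functions $(\ell,q)\mapsto q(\ell(x))\,\partial_y\ell$ on $\mathcal A\times\mathcal Q$, indexed by $x,y\in\mathbb R^n$. The expression has degree at most $d-1$ in $x$ and is linear in $y$. So these functions span a space of dimension at most $n\binom{n+d-1}{n}\le dN$.

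Let $\mu$ be the measure given by Lemma 2.4 for this space, and put
$$H_0(x)=\int\varphi_q(\ell(x))\,d\mu(\ell,q).$$
Then $H_0$ is CSOS. Since $|\ell|\le t$ on $\mathcal D_t$, we have $\|H_0\|_{\mathcal D_t}\le t^2m(t)/2$. Moreover,
$$\partial_y^2H_0(x)\ge\frac1{dN}\max_{(\ell,q)\in\mathcal A\times\mathcal Q}\big(q(\ell(x))\,\partial_y\ell\big)^2.\tag{4.1}$$

Fix $f$ as in property 2, a point $x$, and a direction $y$ normalized by $\max_{\mathcal A}\partial_y\ell=1$. Write $\alpha=\alpha(x)$. We shall choose $q$ and $\ell$ in (4.1).

*Choice of $q$.* By Lemma 2.5, for each $t\ge1$ we can write $y=(u-v)/(2t)$ with $u,v\in\mathcal D_t$. Apply Markov's inequality on the segments joining a point of $\mathcal D_t$ to $u$ and to $v$. This shows that $\partial_y$ has norm at most $8d^2/t$ on $(\mathbb R[x]_{2d},\|\cdot\|_{\mathcal D_t})$.

Let $c$ be the affine map of Lemma 2.5 for the point $x$, and put $\psi=(\partial_y^2f)\circ c$. Then $\deg\psi\le2d-2$, and
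$$\psi(\alpha)=\partial_y^2f(x),\qquad\|\psi\|_{[-t,t]}\le64d^4t^{-2}m(t)\quad(t\ge1).$$

Apply Theorem 2.3(a) to $\psi$ with the body $[-1,1]$. The sum $\Psi$ of the two components has degree at most $2d-2$ and satisfies
$$\Psi\ge|\psi|\ \text{ on }\mathbb R,\qquad\|\Psi\|_{[-t,t]}\le Cd^8m(t)\quad(t\ge1).$$
If $d=1$, then $\psi$ is constant and we take $\Psi=|\psi|$.

A nonnegative univariate polynomial is a sum of two squares. One of the two squares for $\Psi$ is at least $\Psi(\alpha)/2$ at $\alpha$. Rescaling it gives $q\in\mathcal Q$ with
$$q(\alpha)^2\ge\frac{|\partial_y^2f(x)|}{Cd^8}.\tag{4.2}$$

*Choice of $\ell$.* Let $\sigma_0$ maximize $|q|$ on $[-\alpha,\alpha]$. Since $\mathcal A$ is convex and symmetric, there is $\ell_1\in\mathcal A$ with $\ell_1(x)=\sigma_0$. There is also $\ell_2\in\mathcal A$ with $|\partial_y\ell_2|=1$ and $\partial_y\ell_1\,\partial_y\ell_2\ge0$.

Put $\eta=1/(4d^2)$ and $\ell=(1-\eta)\ell_1+\eta\ell_2$. Then
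$$|\partial_y\ell|\ge\eta,\qquad|\ell(x)|\le\alpha,\qquad|\ell(x)-\sigma_0|\le2\eta\alpha .$$
Markov's inequality gives $|q'|\le d^2|q(\sigma_0)|/\alpha$ on $[-\alpha,\alpha]$. Hence
$$|q(\ell(x))|\ge\tfrac12|q(\sigma_0)|\ge\tfrac12|q(\alpha)|.$$

Combining this with (4.1) and (4.2), we obtain
$$\partial_y^2H_0(x)\ge\frac{q(\alpha)^2}{64\,d^5N}\ge\frac{|\partial_y^2f(x)|}{Cd^{13}N}.$$
With this last constant $C$, the polynomial $H=Cd^{13}N\,H_0$ has both properties. ∎

**Proof of Theorem 2.3(b).** Take $p=g_0-h_0$ from part (a). Apply Proposition 4.1 with $m(t)=\|g_0+h_0\|_{\mathcal D_t}$.

Both $g_0$ and $h_0$ are nonnegative, so each is bounded by $m(t)$ on $\mathcal D_t$. Therefore $g=g_0+H$ and $h=h_0+H$ are convex. They are also SOS of degree at most $2d$, and $p=g-h$. Finally,
$$\|g+h\|_{\mathcal D_t}\le\big(1+Cd^{13}Nt^2\big)m(t)\le C^{\min(n,d)}d^{13}N^5t^4\|p\|_{\mathcal D_t}.\qquad∎$$

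### 4.2. Comparisons with earlier decompositions

Some loss is unavoidable in Theorem 2.3. A factor $t$ is needed already for $p=x$ on an interval, since $g+h$ then has degree at least two. A power of $d$ is needed in part (b) on every body. Let $T_k$ be the Chebyshev polynomial of degree $k$.

**Proposition 4.2.** *For every convex body $\mathcal D$, there is $p\in\mathbb R[x]_{2d}$ with $\|p\|_{\mathcal D}=1$ such that every DCSOS decomposition satisfies $\|g+h\|_{\mathcal D}\ge d^2/C$.*

**Proof.** Choose an affine function $\ell$ with $\ell(\mathcal D)=[-1,1]$, and let $p=T_{2d}\circ\ell$. Restrict $g+h$ to a segment of $\mathcal D$ along which $\ell$ runs from $-1$ to $1$. This gives a convex function $G$ on $[-1,1]$ with
$$0\le G\le A:=\|g+h\|_{\mathcal D},\qquad G''\ge|T_{2d}''| .$$
By convexity,
$$4A\ge G'(\tfrac12)-G'(-\tfrac12)\ge\int_{-1/2}^{1/2}|T_{2d}''| .$$
The formula $T_{2d}'(\cos\vartheta)=2d\sin(2d\vartheta)/\sin\vartheta$ shows that the last integral is at least $d^2/C$. ∎

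Call a decomposition *termwise* if it is obtained by decomposing each monomial of $p$ and adding the components. All the algorithms of [15, Section 4] are termwise.

A *ridge polynomial* is a univariate polynomial composed with an affine function. The components in [15, formula (4.8)] and the power-sum components of [18] are sums of nonnegative ridge polynomials.

**Proposition 4.3.**

1. *Every termwise decomposition of $T_{2d}$ satisfies $\|g+h\|_{[-1,1]}\ge\frac12(1+\sqrt2)^{2d}$.*
2. *Let $\mathcal D\subset\mathbb R^2$ be a triangle, and let $3$ divide $d$. There is $p\in\mathbb R[x]_{2d}$ with $\|p\|_{\mathcal D}=1$ such that*
$$\|g+h\|_{\mathcal D}\ge N^{-1}(27/16)^{2d/3}$$
*whenever $p=g-h$ and $g,h$ are sums of nonnegative ridge polynomials of degree at most $2d$.*

**Proof.** In a termwise decomposition, $g(1)+h(1)$ is at least the sum of the absolute values of the coefficients. For $T_{2d}$, this sum is $|T_{2d}(i)|\ge\frac12(1+\sqrt2)^{2d}$.

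The second statement uses the fact that ridge polynomials do not capture the complex growth of polynomials on a triangle; compare [5]. Let $\lambda_0,\lambda_1,\lambda_2$ be barycentric coordinates, and put
$$k=2d/3,\qquad p=T_k(54\lambda_0\lambda_1\lambda_2-1).$$
Then $\|p\|_{\mathcal D}=1$.

Let $\omega=e^{2\pi i/3}$. Choose $\zeta\in\mathbb C^2$ at which the linear parts of the $\lambda_j$ take the values $1,\omega,\omega^2$. This is possible because these values sum to zero. The degree-$2d$ part of $p$ has value $108^k/2$ at $\zeta$.

Write a ridge polynomial as $f=\varphi\circ\ell$ with $\ell(\mathcal D)=[-1,1]$. Then $\ell=\sum c_j\lambda_j$ with $|c_j|\le1$. Its linear part at $\zeta$ has modulus at most $\max|\pm1\pm\omega\pm\omega^2|=2$. By Chebyshev's inequality for leading coefficients, the coefficient of degree $3k$ in $\varphi$ has modulus at most $2^{3k-1}\|f\|_{\mathcal D}$. So the degree-$2d$ part of $f$ has modulus at most $64^k\|f\|_{\mathcal D}/2$ at $\zeta$.

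The ridge summands $f_i$ of $g$ and $h$ therefore satisfy
$$\sum_i\|f_i\|_{\mathcal D}\ge(108/64)^k=(27/16)^k .$$

Let $\mu$ be the measure of Lemma 2.4 for $\mathbb R[x]_{2d}$ on $\mathcal D$. Since $f_i\ge0$,
$$\|f_i\|_{\mathcal D}^2\le N\int f_i^2\,d\mu\le N\|f_i\|_{\mathcal D}\int f_i\,d\mu .$$
Dividing by $\|f_i\|_{\mathcal D}$ and summing gives $\sum_i\|f_i\|_{\mathcal D}\le N\|g+h\|_{\mathcal D}$. ∎

For both examples, Theorem 2.3(b) gives DCSOS decompositions of the same degree whose size is polynomial in $d$.

## 5. Conclusion and Perspectives

We have strengthened the minimal-degree existence theorem of [15] in two ways. DSOS components can be chosen to follow the local size of the polynomial at all points and scales simultaneously. DCSOS components can be chosen within a factor polynomial in $N$ of the polynomial on any prescribed convex body.

Several questions remain open.

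1. For $n\ge3$, we locate the optimal loss in the order of vanishing only between $n$ and $2n-1$.
2. The exponents in Theorem 2.3 do not match the lower bound of Proposition 4.2, and we do not expect them to be optimal.
3. Our DCSOS components are convex and SOS, but we have not shown that they are SOS-convex. We therefore do not know whether the SOS-convex program of [15, Theorem 2.15] always has a solution of polynomially bounded size on a given convex body.
4. Algorithm 3.1 requires weighted integrals, and Proposition 4.1 requires a Kiefer–Wolfowitz measure. We make no claim about the cost of computing them.
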